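# A PATTERN SEARCH ALGORITHM THAT APPROXIMATES THE GLOBAL MINIMUM OF A LIPSCHITZ SUBMODULAR FUNCTION ON A BOX WITH POLYNOMIALLY MANY COMPARISONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical pattern search methods use the objective only to decide which of two points is better, and their convergence theory for bound constraints ends at Karush–Kuhn–Tucker points. We show that the same information suffices for approximate global minimization of a large class of nonconvex problems. Suppose that the objective on $[0,1]^n$ is an unknown strictly increasing transformation of a submodular function $h$ that is $L$-Lipschitz in the $1$-norm. We give a deterministic pattern search method that finds $x$ with $h(x)-\min h\le \varepsilon nL$ using $O(n^2\varepsilon^{-4}\log^2(2n/\varepsilon))$ exact comparisons of feasible points. It runs in time polynomial in $n$ and $1/\varepsilon$ and does not need to know $L$. If $h$ is not submodular, its main subroutine satisfies the same bound with an added term that measures the violation. No method using subexponentially many evaluations can dispense with that term. The proof balances upward and downward crossings separately at every level of the objective, which makes the size of a decrease irrelevant.

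**Key words.** bound constrained optimization, pattern search methods, direct search methods, global optimization, submodular functions, comparison oracle

**AMS subject classifications.** 90C56, 90C26, 65K05, 68Q25

## 1. Introduction.

This paper concerns the global solution, by pattern search, of

$$
\begin{array}{ll}\text{minimize} & f(x)\\ \text{subject to} & x\in\Omega=[0,1]^n.\end{array}\tag{1.1}
$$

Any finite bounds $\ell<u$ can be put in this form by translating and rescaling the variables. We have access to $f$ only through *comparisons*: given $x,y\in\Omega$, we learn the sign of $f(x)-f(y)$.

Lewis and Torczon [13] proved that, for continuously differentiable $f$, this information is enough to drive a subsequence of iterates to a Karush–Kuhn–Tucker point, provided that the pattern contains the coordinate directions. Their methods never measure how much a step has gained. We ask whether a method under the same restriction can find global minimizers of nonconvex problems efficiently.

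Some structure is necessary, even if function values are available. A natural structure on a box is submodularity. A function $h$ is *submodular* if

$$
h(x\wedge y)+h(x\vee y)\le h(x)+h(y)\qquad\text{for all }x,y\in\Omega,\tag{1.2}
$$

where $\wedge$ and $\vee$ denote the componentwise minimum and maximum. For twice continuously differentiable $h$ this means that the off-diagonal entries of the Hessian are nonpositive [17]. The diagonal is unrestricted, so $h$ may have exponentially many local minimizers. Nevertheless, Bach [4] showed that a Lipschitz submodular function can be minimized globally to within a given tolerance using polynomially many function *values*. Axelrod, Liu, and Sidford [3] improved the dependence on $n$. These algorithms add and average differences of function values, and comparisons do not determine those differences, even up to a common factor.

We prove that comparisons suffice. Suppose that $f$ ranks the points of $\Omega$ in the same way as some submodular function $h$ that is $L$-Lipschitz in the $1$-norm. The values of $h$ then span an interval of length at most $nL$. Our method reduces the error to the fraction $\varepsilon$ of this bound with $O(n^2\varepsilon^{-4}\log^2(2n/\varepsilon))$ comparisons. It is deterministic, evaluates only feasible lattice points, and requires no knowledge of $h$ or $L$.

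We know of no earlier polynomial bound for this problem. The result appears to be new even when exact values of $f$ are available, because the algorithms of [3, 4] need values of $h$. Previous work with comparisons falls into three groups.

- In continuous optimization, polynomial bounds are known under convexity assumptions [12, 16] and for visiting approximate stationary points of nonconvex functions [19].
- The array searching method of Aggarwal and Park [1] minimizes a submodular function on a grid of side $N$ by comparisons, but its cost bound contains the factor $(\log N)^{n-2}$.
- For set functions, Cohen-Addad et al. [8] treat linear objectives over set systems, including minimum cuts, and Fox and Woodruff [10] treat symmetric submodular functions.

We assume neither convexity nor linearity nor symmetry. We do rely on the variables being continuous, and we make no claim about general set functions.

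Several ingredients are known. Lemma 3.1 rests on Edmonds' greedy inequality [9], in the form for products of chains used in [4]. We use multiplicative weights [11], and our rule for merging weights is related to the mixing of posteriors in [5]. Repeated greedy passes steered by accumulated weights appear, with function values, in [7]. The new idea is to keep separate weights for each level of the objective, and to interrupt coordinate steps so that each level selects the coordinate that crosses it upward.

## 2. Motivation.

Consider on $[0,1]^2$ the submodular function

$$
f(x)=x_1+2x_2-3x_1x_2 .
$$

Its global minimizers are $(0,0)$ and $(1,1)$. If we subtract $(x_1+x_2)/2$, the origin is no longer a global minimizer, yet every feasible coordinate step from the origin still increases the objective. Coordinate search started there cannot tell the two problems apart.

Function values lead to global bounds in the following way. Follow an increasing path of coordinate steps from $(0,0)$ to $(1,1)$, and let $y_i$ be the total change in the objective over the steps in coordinate $i$. Submodularity implies $f(z)-f(0)\ge y^Tz$ at every vertex $z$. The path through $(1,0)$ gives $y=(1,-1)$, and the path through $(0,1)$ gives $y=(-2,2)$. With weights $2/3$ and $1/3$ these vectors average to zero, which proves that no vertex is better than the origin.

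Comparisons cannot supply these weights. For $0\le\gamma\le 3/4$ the function $h=f+\gamma f^2$ is also submodular and ranks all points as $f$ does. Its two vectors are $(1+\gamma)(1,-1)$ and $(2+4\gamma)(-1,1)$, so the correct weights depend on $\gamma$.

Now allow a step to stop early, and take the path

$$
(0,0),\quad (0,\tfrac13),\quad (1,\tfrac13),\quad (1,1).
$$

The values of $f$ are $0,\frac23,\frac23,0$. Every level in between is crossed upward and downward by the *same* coordinate. Hence $y=0$ for every function that ranks points as $f$ does.

In general we shall construct many paths, so that at each level the upward crossings nearly compensate for the downward crossings on average. We cannot choose the coordinate that carries a path down through a level. However, the part of that coordinate's range used in the descent was still untraveled when the path last went up through the level. If we give the upward crossing to the coordinate of highest priority, the later descent therefore has no higher priority. This observation is all that the multiplicative weights argument needs.

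**Notation.** We write $e_i$ for the standard basis vectors and $\mathbf 1=(1,\dots,1)^T$. A function $h:\Omega\to\mathbf R$ is *order equivalent* to $f$ if $h(x)-h(y)$ and $f(x)-f(y)$ have the same sign for all $x,y\in\Omega$. It is *$L$-Lipschitz* if $|h(x)-h(y)|\le L\|x-y\|_1$. The *defect* of $h$ is

$$
D(h)=\inf\Big\{\sum_{i<j}M_{ij}\ \Big|\ M_{ij}\ge0,\ \ h(x)-\sum_{i<j}M_{ij}x_ix_j\text{ is submodular}\Big\},
$$

with $\inf\emptyset=+\infty$. Thus $D(h)=0$ for submodular $h$. For twice continuously differentiable $h$ we have $D(h)\le\sum_{i<j}\max_\Omega(\partial_i\partial_jh)^+$, where $t^+=\max(t,0)$. All constants hidden by $O(\cdot)$ are absolute.

## 3. The method.

We first define a finite procedure, the *level search*. In section 3.5 we use it in the exploratory moves of a pattern search method.

### 3.1. The lattice.

The level search has one parameter, a power of two $N\ge4$. Set

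$$
K=8nN^2\lceil\log_2(nN)\rceil,\qquad \beta=1+1/N.
$$

All trial points lie in the lattice $\Omega\cap N^{-3}\mathbf Z^n$.

For $1\le i\le n$ and $1\le c\le N$, the *cell* $(i,c)$ is the interval $[(c-1)/N,\,c/N]$ in the range of the $i$th variable. If $x_i<1$, we put $c_i(x)=\lfloor Nx_i\rfloor+1$. Then $(i,c_i(x))$ is the cell through which $x_i$ must pass next as it increases.

### 3.2. Markers and bands.

In place of numerical levels we keep a list of lattice points, called *markers*, with distinct objective values. The list is sorted by value, and the words "above" and "below" refer to this order. One marker is designated *current*.

Two consecutive markers bound a *band*. A band $B$ carries

- a positive integer *mass* $\mu$,
- probability vectors $\pi_1,\dots,\pi_n$ on $\{0,1,\dots,N\}$, and
- possibly a *tag*, which is a cell.

A newly created band has mass $1$, uniform probability vectors, and no tag. The *priority* of the cell $(i,c)$ in $B$ is

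$$
p_B(i,c)=\sum_{s=c}^N\pi_i(s).
$$

Note that the priority is nonincreasing in $c$.

### 3.3. The sweeps.

The level search, stated in Figure 3.1, makes $K$ *sweeps* from $0$ to $\mathbf 1$. Ties between indices are broken in favor of the smallest.

> Let $x=0$. Let $0$ be the only marker, and make it current. Repeat steps 1 and 2 a total of $K$ times.
>
> **1.** (*Sweep.*) While $x\ne\mathbf 1$, do the following.
>
> a. If the current marker is the highest, choose $i$ with $x_i<1$. Otherwise let $B$ be the band immediately above the current marker, let $w$ be its upper marker, and choose $i$ with $x_i<1$ to maximize $p_B(i,c_i(x))$. The *cell of the move* is $(i,c_i(x))$. Let $y$ be $x$ with its $i$th component replaced by $c_i(x)/N$.
>
> b. (*Partial move.*) If $B$ exists and $f(y)\ge f(w)$, use bisection to find a lattice point $x'\ne y$ on the segment $[x,y]$ with
> $$f(x')<f(w)\le f(x'+N^{-3}e_i).$$
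> Tag $B$ with the cell of the move, make $w$ current, and set $x=x'$.
>
> c. (*Full move.*) Otherwise apply the update of Figure 3.2 along the segment from $x$ to $y$, and set $x=y$.
>
> **2.** (*Return.*) Erase all tags. Apply the update along the path from $\mathbf 1$ to $0$ that lowers the variables to zero one at a time, and set $x=0$.
>
> Output the lowest marker $\hat x$.

FIG. 3.1. *The level search.*

A partial move may have length zero. It still advances the current marker.

### 3.4. The updates.

An update examines a path that starts at $x$. We choose *sample points* $v_1,\dots,v_r$ along the path at spacing $N^{-2}$, except that the last spacing may be shorter, so that $v_r$ is the end of the path. Thus $r\le N$ for a full move and $r=nN^2$ for a return. We let $v_0$ denote the marker that is current when the update begins.

> a. (*Extend.*) For $q=1,\dots,r$, if $f(v_q)$ is greater than the value of every marker or less than the value of every marker, make $v_q$ a marker. This creates a band at one end of the list.
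>
> b. (*Release.*) Make current the highest marker whose value is at most $f(v_r)$. Call a marker $w$ *released* if $f(v_r)<f(w)\le f(v_0)$.
>
> c. (*Settle.*) For each tagged band whose upper marker is released, let $(i,c)$ be its tag and let $(j,d)$ be the cell of the present move. Divide $\pi_i(s)$ by $\beta$ for $s\ge c$, multiply $\pi_j(s)$ by $\beta$ for $s\ge d$, renormalize the vectors, and erase the tag.
>
> d. (*Merge.*) Group the released markers $w$ according to the least $q\ge1$ with $f(v_q)<f(w)$. In each group of more than two markers, delete all but the lowest and the highest. Replace the bands between these two, with data $(\mu^b,\pi^b)$, by one untagged band with
> $$\mu=\sum_b\mu^b,\qquad \pi_i=\frac1\mu\sum_b\mu^b\pi_i^b\quad(i=1,\dots,n).$$

FIG. 3.2. *Rules for updating the markers and bands.*

Step (c) is empty during a return, since there are then no tags. In step (d) the index $q$ is a monotone function of $f(w)$, so each group consists of consecutive markers. Bands are never split, and the lowest, highest, and current markers are never deleted.

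### 3.5. The pattern search method.

Figure 3.3 gives the complete method.

> Let $x_0=0$ and $\Delta_0=1$. For $k=0,1,\dots$, do the following.
>
> a. Set $y=x_k$. If $\Delta_k=N^{-3}$ for a power of two $N\ge4$, and this step length has not occurred before, run the level search with parameter $N$. Replace $y$ by its output $\hat x$ if $f(\hat x)<f(y)$.
>
> b. While some feasible point $y\pm\Delta_ke_i$ has a smaller value than $y$, replace $y$ by such a point, using a plus sign whenever possible.
>
> c. Set $x_{k+1}=y$. If $f(x_{k+1})<f(x_k)$, set $\Delta_{k+1}=\Delta_k$. Otherwise set $\Delta_{k+1}=\Delta_k/2$.

FIG. 3.3. *Pattern search with the level search as an exploratory move.*

This is a generalized pattern search method in the sense of [13], provided that the optional columns of the generating matrix may be determined by trial evaluations, as in the search step of [2]. The basis matrix is $I$, and the generating matrix is $[\,I\ \ {-I}\ \ (y-x_k)/\Delta_k\ \ 0\,]$. The step is feasible, it gives simple decrease whenever a feasible coordinate step does, and it is zero if it gives no decrease.

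### 3.6. A result from the theory of submodular functions.

The next lemma is the only place where submodularity enters the analysis of the level search. Given $z\in\Omega\cap N^{-1}\mathbf Z^n$, define

$$
\chi_z(i,c)=\begin{cases}1&\text{if }c\le Nz_i,\\0&\text{otherwise.}\end{cases}
$$

LEMMA 3.1. *Let $0=x^0\le x^1\le\dots\le x^m=\mathbf 1$. Suppose that for each $r$ there is a cell $(i_r,c_r)$ such that $x^{r-1}$ and $x^r$ differ at most in component $i_r$, and both have that component in the cell. Then for every $h:\Omega\to\mathbf R$ and every $z\in\Omega\cap N^{-1}\mathbf Z^n$,*

$$
h(z)-h(0)\ \ge\ \sum_{r=1}^m\chi_z(i_r,c_r)\big(h(x^r)-h(x^{r-1})\big)-D(h).
$$

*Proof.* Suppose first that $h$ is submodular. If $\chi_z(i_r,c_r)=0$, then $x^r\wedge z=x^{r-1}\wedge z$. If $\chi_z(i_r,c_r)=1$, the points $x^{r-1}$ and $x^r\wedge z$ have componentwise minimum $x^{r-1}\wedge z$ and maximum $x^r$. By (1.2), in either case,

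$$
h(x^r\wedge z)-h(x^{r-1}\wedge z)\ge\chi_z(i_r,c_r)\big(h(x^r)-h(x^{r-1})\big).\tag{3.1}
$$

The left sides sum to $h(z)-h(0)$.

Next consider the function $\sum_{i<j}M_{ij}x_ix_j$, where $M_{ij}=M_{ji}\ge0$. For this function (3.1) holds when $\chi_z=0$. On a step of length $s$ in coordinate $i$ with $\chi_z=1$, it fails by at most $s\sum_{j\ne i}M_{ij}(1-z_j)$. The lengths of such steps in coordinate $i$ sum to $z_i$, so the total failure is at most

$$
\sum_{i<j}M_{ij}\big(z_i(1-z_j)+z_j(1-z_i)\big)\le\sum_{i<j}M_{ij}.
$$

Add the inequalities for the submodular part and the quadratic part of $h$, and take the infimum over $M$. ∎

## 4. Convergence theory.

Our main result concerns the level search. A single run satisfies the bound for all admissible $h$ at once.

THEOREM 4.1. *Let $f:\Omega\to\mathbf R$, and let $N\ge4$ be a power of two. The level search (Figure 3.1) stops after $O(n^2N^4\log^2(nN))$ comparisons and a number of bit operations polynomial in $n$ and $N$. For every $L$-Lipschitz function $h$ that is order equivalent to $f$, its output satisfies*

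$$
h(\hat x)-\min_\Omega h\ \le\ \frac{11\,nL}{N}+D(h).\tag{4.1}
$$

The proof is in section 5.1. For the pattern search method we obtain the following consequence, proved in section 5.2.

THEOREM 4.2. *Suppose that $f$ is order equivalent to an $L$-Lipschitz submodular function $h$, and let $\{x_k\}$ be the iterates of the method in Figure 3.3. For every $\varepsilon\in(0,1]$, after*

$$
O\big(n^2\varepsilon^{-4}\log^2(2n/\varepsilon)\big)
$$

*comparisons, and time polynomial in $n$ and $1/\varepsilon$, all further iterates satisfy*

$$
h(x_k)-\min_\Omega h\le\varepsilon nL.
$$

*In particular, every limit point of $\{x_k\}$ is a global minimizer of $f$.*

*If, in addition, $f$ is continuously differentiable near $\Omega$ and has a unique global minimizer $x_*$, then $x_k\to x_*$. Moreover, for all sufficiently large $k$, the iterate $x_k$ lies on every bound that is active at $x_*$ with a nonzero multiplier.*

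The last assertion is the finite identification property discussed in the conclusion of [13], here for the active bounds of the global minimizer. Identification results at stationary points can be found in [6, 14].

## 5. Proof of Theorems 4.1 and 4.2.

We begin with the cost of the level search, which depends on no assumption about $f$. Put

$$
S=2KnN^2.
$$

PROPOSITION 5.1. *The level search is well defined and terminates. Each sweep has exactly $nN$ full moves and ends with a full move. In all, at most $S$ bands are created in step (a) of the updates, and at most $3S$ partial moves are made. The bounds on comparisons and bit operations in Theorem 4.1 hold.*

*Proof.* Before every move, $f(x)$ is less than the value of each marker above the current one. This holds after an update by step (b) of Figure 3.2, and after a partial move by the choice of $x'$. Hence a bisection starts with $f(x)<f(w)\le f(y)$. The segment has at most $N^2$ lattice steps, so the bisection succeeds within $2\log_2N$ comparisons.

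A partial move does not change $c_i(x)$, while a full move completes one cell. A sweep therefore has at most $nN$ full moves, and it ends exactly when the last of the $nN$ cells is completed. A sweep and its return use at most $2nN^2$ sample points. Thus there are at most $S$ sample points in all, and each creates at most one band.

Consider the number of markers above the current one. It is zero initially, and each partial move reduces it by one. An update with $r$ sample points increases it by at most $3r$, since at most $r$ markers are new and at most $2r$ released markers survive the merging. Hence there are at most $3S$ partial moves, and the search terminates.

The list never has more than $S+1$ markers. Each sample point can be located in it by binary search with $O(\log S)=O(\log(nN))$ comparisons, and these locations determine the update. The total number of comparisons is $O(S\log(nN))$, as claimed.

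Finally, store each $\pi_i$ as a vector of positive integers, up to scale. A settlement adds $O(\log N)$ bits to its entries. A merger adds the bit lengths of the merged vectors, together with $O(\log(nN))$ bits for each band merged. There are at most $3S$ settlements, and bands are never split or copied, so all entries have $O(S\log(nN))$ bits. The remaining work consists of polynomially many operations on such integers. ∎

From now until the end of section 5.1, fix an $L$-Lipschitz function $h$ that is order equivalent to $f$. The algorithm behaves identically on $f$ and on $h$, so we measure all values by $h$. The *height* $a$ is the value of the current marker. We identify a band with the half-open interval $(\tau,\tau']$ between the values of its markers. Let

$$
\delta=2L/N^2.
$$

The next result says that the height follows $h(x)$ closely.

PROPOSITION 5.2. *Every band has length at most $\delta$. After a partial move,*

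$$
-L/N^3\le h(x)-a<0.\tag{5.1}
$$

*At the start of a sweep and after a full move,*

$$
0\le h(x)-a\le\delta.\tag{5.2}
$$

*Proof.* Inequality (5.1) follows from the stopping condition of the bisection. We prove the other assertions by induction over the updates, together with the statement that $h(x)$ never exceeds the value of the highest marker. They hold initially. A partial move changes no band lengths and leaves $h(x)<a$.

Consider an update. By (5.1) or (5.2), $h(v_0)\le h(x)+L/N^3$. Consecutive points of the sequence $x,v_1,\dots,v_r$ differ in value by at most $L/N^2$. Therefore

$$
h(v_{q-1})-h(v_q)\le\delta,\qquad q=1,\dots,r.\tag{5.3}
$$

If $v_q$ becomes the highest marker, then its predecessor in the sequence $x,v_1,\dots,v_r$ has value at most that of the previous highest marker. The new band then has length at most $L/N^2$. If $v_q$ becomes the lowest marker, then $h(v_{q-1})$ is at least the value of the previous lowest marker, and (5.3) bounds the new band. The markers of group $q$ have values in $(h(v_q),h(v_{q-1})]$, so (5.3) also bounds a merged band.

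After step (a), $h(v_r)$ lies between the values of the lowest and highest markers. Step (b) and the bound on the lengths of the bands now give (5.2). ∎

Fix $z\in\Omega\cap N^{-1}\mathbf Z^n$. When a band with tag $(i,c)$ is settled by a move with cell $(j,d)$, we call

$$
\chi_z(i,c)-\chi_z(j,d)
$$

the *gain* of the settlement. For $t\in\mathbf R$, let $C(t)$ be the number of settlements of bands containing $t$ during the whole search, and let $A(t)$ be the sum of their gains. Both are step functions. They vanish outside the interval $J$ covered by the bands at termination, and $|J|\le nL$.

The following estimate is the heart of the proof. It holds at each level separately.

PROPOSITION 5.3. *Let $\eta=\ln\beta$. For every $t\in J$,*

$$
-A(t)\le\frac{n\ln((N+1)S)}{\eta}+\frac\eta2\,C(t).
$$

*Proof.* We first show that, just before a band $B$ with tag $(i,c)$ is settled by a move with cell $(j,d)$,

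$$
p_B(j,d)\le p_B(i,c).\tag{5.4}
$$

The tag was placed earlier in the same sweep, by a partial move that started from some point $x$. The vectors of $B$ have not changed since then, because a tagged band is always settled before it is merged. The variables only increase during a sweep, so $x_j<1$ and $d\ge c_j(x)$. The monotonicity of the priorities and the choice of $i$ give

$$
p_B(j,d)\le p_B(j,c_j(x))\le p_B(i,c).
$$

The level $t$ is first covered by a newly created band, and from then on it belongs to exactly one band. Using the data of that band, define

$$
\Phi=\sum_{l=1}^n\ln\big(\mu\,\pi_l(Nz_l)\big).
$$

Initially $\Phi=-n\ln(N+1)$. Since $\mu\le S$, we always have $\Phi\le n\ln S$. A merger does not decrease $\Phi$, because $\mu\pi_l\ge\mu^b\pi_l^b$ for each constituent band.

To see the effect of a settlement, let $\Pi$ be the product of the distributions $\pi_1,\dots,\pi_n$ on $\{0,\dots,N\}^n$. For $s$ in this set, put

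$$
g(s)=\chi_{s/N}(i,c)-\chi_{s/N}(j,d)\in\{-1,0,1\}.
$$

Whether or not $i=j$, the settlement replaces $\Pi(s)$ by $\Pi(s)e^{-\eta g(s)}/Z$, where $Z=\mathbf E_\Pi\, e^{-\eta g}$. By (5.4),

$$
\mathbf E_\Pi\, g=p_B(i,c)-p_B(j,d)\ge0.
$$

Convexity gives $e^{-\eta g}\le\cosh\eta-g\sinh\eta$, and hence $Z\le\cosh\eta\le e^{\eta^2/2}$. The mass is unchanged, so the change in $\Phi$ is at least $-\eta g(Nz)-\eta^2/2$. Here $g(Nz)$ is the gain of the settlement.

Summing over the whole search, we obtain

$$
-\eta A(t)-\frac{\eta^2}2C(t)\le n\ln S+n\ln(N+1).\qquad ∎
$$

COROLLARY 5.4. *We have $-\int A(t)\,dt\le 2KnL/N$.*

*Proof.* The bands settled by a full move from $x$ to $y$ are disjoint and lie between the new height $a'$ and the old height $a$. By Proposition 5.2,

$$
a-a'\le h(x)-h(y)+\frac{L}{N^3}+\delta\le\frac{2L}N.
$$

There are $KnN$ full moves, so $\int C(t)\,dt\le2KnL$. Integrate Proposition 5.3 over $J$ and use $1/(N+1)\le\eta\le1/N$. This gives

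$$
-\int A(t)\,dt\le nL\cdot n(N+1)\ln((N+1)S)+\frac{KnL}N.
$$

Let $\lambda=\lceil\log_2(nN)\rceil$, so that $\lambda\le nN$. Since $N\ge4$,

$$
(N+1)S\le20n^2N^5\lambda\le(nN)^9.
$$

Consequently

$$
n(N+1)\ln((N+1)S)\le\tfrac54nN\cdot9\lambda\ln2\le8nN\lambda=K/N.\qquad ∎
$$

### 5.1. Proof of Theorem 4.1.

In view of Proposition 5.1, only (4.1) remains. We may assume that $D(h)$ is finite.

Consider one sweep. Let $x^0,\dots,x^m$ be its successive points and $a_0,\dots,a_m$ the corresponding heights. Let $\chi_r$ be the value of $\chi_z$ on the cell of move $r$, and let $P$ be the number of partial moves.

We first replace function values by heights. Put $\rho_r=h(x^r)-a_r$. Then

$$
\chi_r\big(h(x^r)-h(x^{r-1})\big)\ge\chi_r(a_r-a_{r-1})-(-\rho_r)^+-\rho_{r-1}^+.
$$

By Proposition 5.2, $\rho_r$ is negative only after a partial move. It can be positive only at the start of the sweep or after a full move, and exactly $nN$ moves begin in one of these two ways. Lemma 3.1 therefore gives

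$$
h(z)-h(0)\ge\sum_{r=1}^m\chi_r(a_r-a_{r-1})-\frac{PL}{N^3}-nN\delta-D(h).\tag{5.5}
$$

Next we decompose the sum by levels. Say that move $r$ crosses $t$ *upward* if $a_{r-1}<t\le a_r$, and *downward* if $a_r<t\le a_{r-1}$. Then

$$
\sum_{r=1}^m\chi_r(a_r-a_{r-1})=\int\Big(\sum_{r\text{ crosses }t\text{ upward}}\chi_r\ -\sum_{r\text{ crosses }t\text{ downward}}\chi_r\Big)\,dt.\tag{5.6}
$$

The crossings of a fixed $t$ alternate in direction. Each downward crossing is of one of three kinds.

1. *The preceding crossing was made by a partial move.* That move tagged the band containing $t$, and the downward crossing settles it. The two crossings together contribute the gain of the settlement. Every settlement of a band containing $t$ arises in this way.

2. *There is no preceding crossing in this sweep.* Every height is at least $h(\hat x)$, and $a_0\le h(0)$, so $h(\hat x)<t\le h(0)$. This happens at most once per sweep for each $t$, and the crossing contributes at least $-1$.

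3. *The preceding crossing was made by a full move.* The downward crossing contributes at least $-1$.

The third kind occurs at most once for each $t$ in the entire search. Indeed, if a marker $w$ lies immediately above the current one, a full move has $h(y)<h(w)$ and cannot increase the height. So a full move that crosses $t$ upward starts with $t$ above all marker values and ends with a marker value at least $t$. The value of the highest marker never decreases, so this cannot happen again.

Upward crossings not used in case 1 contribute nonnegative amounts. Let $A'(t)$ be the part of $A(t)$ that comes from this sweep, and let $U$ be the measure of the set of levels at which case 3 occurs in this sweep. Then (5.6) is at least

$$
\int A'(t)\,dt-\big(h(0)-h(\hat x)\big)-U.
$$

Substituting in (5.5) and canceling $h(0)$, we find

$$
h(\hat x)-h(z)\le-\int A'(t)\,dt+U+\frac{PL}{N^3}+nN\delta+D(h).
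$$

Now average over the $K$ sweeps. The functions $A'$ sum to $A$, the numbers $U$ sum to at most $|J|\le nL$, and the numbers $P$ sum to at most $6KnN^2$. By Corollary 5.4 and the inequality $K\ge2N$,

$$
h(\hat x)-h(z)\le\Big(2+\frac12+6+2\Big)\frac{nL}N+D(h).
$$

Finally, choose $z$ by rounding each component of a minimizer of $h$ to a nearest multiple of $1/N$. Then $h(z)\le\min_\Omega h+nL/(2N)$, and (4.1) follows. ∎

### 5.2. Proof of Theorem 4.2.

We first bound the cost of step (b) in Figure 3.3, using a monotonicity argument of the kind found in [18]. Write $\Delta=\Delta_k$. Suppose that no feasible step $+\Delta e_i$ improves on $y$, and that the search moves to $y'=y-\Delta e_j$. For $i\ne j$, the point $y'+\Delta e_i$ is feasible exactly when $y+\Delta e_i$ is. In that case (1.2) gives

$$
h(y'+\Delta e_i)-h(y')\ge h(y+\Delta e_i)-h(y)\ge0.
$$

Also $h(y'+\Delta e_j)=h(y)>h(y')$. Thus no step with a plus sign improves on $y'$ either.

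It follows that step (b) makes all its increasing moves before all its decreasing moves. It makes at most $2n/\Delta$ moves and $O(n^2/\Delta)$ comparisons.

At the end of iteration $k$, no feasible coordinate step of length $\Delta_k$ improves on $x_{k+1}$. A successful iteration is therefore followed by an unsuccessful one. Each step length is used at most twice, and $\Delta_k\to0$.

Let $N$ be the power of two with $11/\varepsilon\le N<22/\varepsilon$. Through the first iteration with $\Delta_k=N^{-3}$, step (b) uses $O(n^2N^3)$ comparisons in total. The level searches use $O(n^2N^4\log^2(nN))$, by Theorem 4.1 and summation of a geometric series. The running time is polynomial for the same reasons. Since $D(h)=0$ and the values $h(x_k)$ are nonincreasing, (4.1) gives the stated accuracy for all later iterates. By the continuity of $h$, every limit point minimizes $h$, and hence $f$.

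If the global minimizer $x_*$ is unique, compactness gives $x_k\to x_*$. Suppose that $\partial_if(x_*)>0$, so that $\partial_if$ is positive near $x_*$. The point $x_{k+1}$ belongs to $\Delta_k\mathbf Z^n$. If its $i$th component were positive, then $x_{k+1}-\Delta_ke_i$ would be feasible. For large $k$ that point would also have a smaller value, by the mean value theorem, contrary to the stopping condition in step (b). Hence the $i$th component is $0$ for all large $k$. In the same way, it is eventually $1$ if $\partial_if(x_*)<0$. ∎

## 6. Examples and limitations.

### 6.1. Submodular objectives.

Theorem 4.2 applies to every function

$$
h(x)=\sum_iW_i(x_i)+\sum_{i<j}\psi_{ij}(x_i-x_j)
$$

in which the $W_i$ are Lipschitz and the $\psi_{ij}$ are Lipschitz and convex. Standard finite difference discretizations of Dirichlet energies with multiple-well potentials and two-sided obstacles have this form. The theorem also applies to indefinite quadratics with nonpositive off-diagonal coefficients, and to the chained Rosenbrock function on any finite box in the nonnegative orthant. The method does not need to know the terms of the sum or which variables interact.

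### 6.2. Objectives that are not submodular.

The hypothesis concerns only the way in which $f$ ranks points. Suppose that $f$ is twice continuously differentiable and that, for some continuous function $\kappa:\mathbf R\to\mathbf R$,

$$
\partial_i\partial_jf+\kappa(f)\,\partial_if\,\partial_jf\le0\quad\text{on }\Omega,\qquad i\ne j.
$$

Choose $\varphi$ with $\varphi'(t)=\exp\int_0^t\kappa(s)\,ds$. By the chain rule, $h=\varphi\circ f$ is submodular. It is also Lipschitz and order equivalent to $f$. Theorem 4.2 thus applies without knowledge of $\kappa$, although the mixed derivatives of $f$ may have either sign. Its error bound is expressed in the units of $h$.

### 6.3. The defect term.

For general Lipschitz objectives the term $D(h)$ in (4.1) is unavoidable, up to a constant factor, even for methods that see function values. The proof uses the standard device of hiding a well near a random vertex.

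PROPOSITION 6.1. *Consider any algorithm, possibly randomized, that evaluates the objective at no more than $T$ points of $\Omega$ and outputs a point $x\in\Omega$. There is a continuously differentiable, $1/(2n)$-Lipschitz function $h$ with $D(h)\le1$ for which*

$$
h(x)-\min_\Omega h=\frac1{16}
$$

*with probability at least $1-(T+1)e^{-n/8}$.*

*Proof.* For a vertex $v$ of $\Omega$, let

$$
h_v(x)=-\Big(\big(\tfrac14-\tfrac1n\|x-v\|_1\big)^+\Big)^2.
$$

On $\Omega$ the function $\|x-v\|_1$ is affine. Hence $h_v$ is continuously differentiable and $1/(2n)$-Lipschitz, with minimum $-1/16$. Each partial derivative of $h_v$ is $2/n^2$-Lipschitz, so the choice $M_{ij}=2/n^2$ shows that $D(h_v)\le1$.

Choose $v$ uniformly at random. For fixed $x$, the quantity $\|x-v\|_1$ is a sum of $n$ independent terms in $[0,1]$ and has mean $n/2$. By Hoeffding's inequality, $h_v(x)\ne0$ with probability at most $e^{-n/8}$.

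Run the algorithm on the zero function. With probability at least $1-(T+1)e^{-n/8}$, the function $h_v$ vanishes at all the evaluation points and at the output. The run on $h_v$ is then the same, and its error is $1/16$. Some fixed $v$ attains at least this probability. ∎

## 7. Conclusion.

For Lipschitz submodular objectives on a box, the information used by a test for simple decrease is enough to approximate the global minimum in polynomial time. The guarantee survives an arbitrary strictly increasing transformation of the objective. The coordinate directions, which Lewis and Torczon required for feasible descent, also supply the increasing paths on which the global bound rests.

Polynomial dependence on $1/\varepsilon$ is necessary, since every Lipschitz function of one variable is submodular. We do not claim that our exponents are optimal. An absolute error $\epsilon\le nL$ costs $O(n^6(L/\epsilon)^4)$ comparisons, apart from logarithmic factors, and this dependence on $n$ is considerably worse than that of [3] with function values. We also assume exact comparisons and finite bounds.

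Two extensions lie beyond the present argument. A partial move needs points between the vertices of the box, so the proof does not give a polynomial algorithm for submodular set functions with comparisons of sets alone. Also, Lemma 3.1 uses the existence of a numerical representative $h$, although the algorithm never sees one. We have not shown that the weaker ordinal condition of Milgrom and Shannon [15] is sufficient.
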